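# The exact range of windows in the central limit theorem for the Kullback deviation and other power deviations of kernel density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berzin, León and Ortega proved that the Kullback deviation of a kernel density estimator, centered at the mean of its quadratic approximation, is asymptotically normal if $nh^{2+a}\to\infty$ for some $a>0$. We find exactly how far this condition can be relaxed. We work with positive $C^2$ densities on $[0,1]$, windows with $nh\to\infty$ and $nh^5\to0$, and fixed even non-negative kernels on $[-1,1]$ with all powers integrable. Each bounded kernel has a finite index $k$, and the theorem holds if and only if $h\gg n^{-2k/(2k+1)}$. Log-concave kernels have $k=1$, and every $k$ occurs. The kernel $\frac12\ln(1/|x|)$ works whenever any kernel does; for the uniform density this happens exactly when $4nh-\ln n+3\ln\ln n\to\infty$. Among power deviations of order $\alpha\in(0,2)$ the Kullback case $\alpha=1$ is critical. Windows of order $\ln n/n$ can be reached only for $\alpha\le1$, and as $\alpha\downarrow1$ the largest possible index is equivalent to $1/(\alpha-1)$.

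KEY WORDS: Kernel density estimation, Kullback-Leibler deviation, power divergences, shot noise, moment problem.

## 1 Introduction

Global measures of the error of a kernel estimator $\hat s_n$ of a density $s$ are the basis of many tests of fit. Bickel & Rosenblatt [4] obtained the asymptotic normality of the quadratic deviation by strong approximation, a method that needs fairly large windows $h$. Hall [7] showed that the only lower restriction needed is $nh\to\infty$. For $L^p$ norms the hypotheses were later weakened by Poissonization, see Beirlant & Mason [1].

Berzin, León & Ortega [3, Theorem 4] considered the Kullback deviation. They proved that it obeys the same limit theorem as its quadratic approximation, with the same centering, provided that $nh^{2+a}\to\infty$ for some $a>0$. We know of no weaker condition for this statistic, and Hall's result suggests that $nh\to\infty$ might be enough.

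We show that it is not, and we give the necessary and sufficient condition for every kernel in the class described in section 3. The answer depends strongly on the kernel. It ranges from $h\gg n^{-2/3}$ for the usual kernels to windows of order $\ln n/n$ for a kernel that is unique up to dilation and rearrangement. We then prove that no such kernel exists for power deviations of order $\alpha\in(1,2)$, and we find the asymptotically exact limit to what a kernel can achieve as $\alpha\downarrow1$.

The closest earlier results concern multinomial statistics. Morris [13] proved the normality of the likelihood ratio statistic with many cells, using a Poisson centering; our Theorem 1 is a kernel analogue. Cressie & Read [5] computed the first correction to the mean of the power divergence statistics, see also Gaunt [6, (2.16)]. For histograms, the exponent $2/3$ and the special role of $\alpha=5/3$ can be read from their formula. Cancelling finitely many bias terms is also a known device in entropy estimation, by the choice of kernel in Joe [8] and by weighted averages in Sricharan, Wei & Hero [15] and Berrett, Samworth & Yuan [2]. Here we determine how many terms a non-negative kernel can cancel, and what remains when all of them cancel.

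## 2 Description of the Results

Let $X_1,\dots,X_n$ be independent with density $s$, let $I=[h,1-h]$ and
$$\hat s_n(u)=\frac1{nh}\sum_{i=1}^n\varphi\Big(\frac{u-X_i}{h}\Big).$$
Hypotheses H1–H3 of section 3 are in force throughout. For $0<\alpha<2$ and $y\ge0$ put
$$G_\alpha(y)=\frac{y^\alpha-1-\alpha(y-1)}{\alpha(\alpha-1)}\quad(\alpha\ne1),\qquad G_1(y)=y\ln y-y+1,$$
and define
$$Q_n=\frac12\int_I\frac{(\hat s_n-s)^2}{s}\,du,\qquad T_n=n\sqrt h\Big[\int_I s\,G_\alpha\Big(\frac{\hat s_n}{s}\Big)du-\mathbb EQ_n\Big].$$
We ask for which windows
$$T_n\xrightarrow{\mathcal D}N(0,w^2),\qquad w^2=\frac12\int(\varphi*\varphi)^2 .\tag{1}$$
For $\alpha=1$ this is the conclusion of [3, Theorem 4] for sub-optimal windows. The value $\alpha=1/2$ gives the Hellinger deviation.

**1.-** Put
$$\mu_j=\int\varphi^j,\qquad b=\frac{\mu_2}{2},\qquad A_1=1,\qquad A_j=\prod_{i=0}^{j-2}(j-i\alpha)\quad(j\ge2).$$
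The identity $\mu_j=b^{j-1}A_j$ always holds for $j=1,2$. The *index* of $\varphi$ is the least $k\ge1$ for which it fails at $j=k+2$, and is infinite if it never fails. In the Kullback case $A_j=j!$.

In section 6 we prove that, for a kernel of finite index $k$,
$$\text{(1) holds}\iff (nh)^k\sqrt h\to\infty .$$

**2.-** Let $0<\alpha\le1$. In section 7 we show that bounded kernels have finite index and that $C^\infty$ kernels of every finite index exist. We also construct an essentially unique kernel $\varphi_\alpha$ of infinite index. For the Kullback deviation it is
$$\varphi_1(x)=\tfrac12\ln(1/|x|),\qquad |x|\le1 .$$
With $\varphi_\alpha$, (1) holds if and only if
$$\int_I e^{-2nh\,s(u)}du=o\big((nh)^\alpha\sqrt h\big).\tag{2}$$
If (2) fails, then (1) fails for every kernel.

**3.-** Let $1<\alpha<2$. In section 8 we prove that the indices of all kernels have a finite maximum $k^*(\alpha)$, and that
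$$\lim_{\alpha\downarrow1}\,(\alpha-1)\,k^*(\alpha)=1 .$$
Thus the best attainable range is $h\gg n^{-\gamma(\alpha)}$, where $\gamma(\alpha)=1-\frac12(\alpha-1)+o(\alpha-1)$.

## 3 Hypothesis and notation

**(H1)** The kernel $\varphi$ does not depend on $n$, is even and non-negative, and vanishes outside $[-1,1]$. Moreover $\mu_1=1$ and $\mu_j<\infty$ for all $j$.

**(H2)** The density $s$ is supported in $[0,1]$, and is positive and $C^2$ on that interval.

**(H3)** $nh\to\infty$ and $nh^5\to0$.

The word kernel always refers to H1, which covers all kernels allowed in [3, Theorem 4]. In sections 5–7, Const denotes a constant depending only on $\alpha$, $\varphi$ and $s$.

Let $\{\xi_i\}$ be a Poisson process on $\mathbb R$ with intensity $\lambda$, and let $Y_\lambda=\lambda^{-1}\sum_i\varphi(\xi_i)$. Then $\mathbb EY_\lambda=1$ and
$$\mathbb Ee^{-t\lambda Y_\lambda}=e^{-\lambda\Psi(t)},\qquad \Psi(t)=\int(1-e^{-t\varphi(x)})\,dx\le t .$$
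The function $\Psi$ increases from $0$ to $\ell=|\{\varphi>0\}|\le2$. We write $\tau$ for its inverse, with $\tau(v)=\infty$ for $v\ge\ell$. Define
$$R(y)=G_\alpha(y)-\tfrac12(y-1)^2,\qquad r(\lambda)=\mathbb ER(Y_\lambda),\qquad B_n=n\sqrt h\int_I s(u)\,r(nh\,s(u))\,du .$$

Let $V=\varphi(\xi)/b$, where $\xi$ has density $\varphi$, so that $\mathbb EV^j=\mu_{j+1}/b^j$. Let $\mathcal L$ be the linear functional on polynomials given by $\mathcal L(x^j)=A_{j+1}$. Then
$$\varphi\text{ has index at least }k\iff \mathbb EP(V)=\mathcal L(P)\ \text{ whenever }\deg P\le k.\tag{3}$$
We denote by $\mathcal P_k$ the set of non-zero polynomials of degree at most $k$ that are non-negative on $[0,\infty)$. Finally, with $1/\Gamma=0$ at the poles of $\Gamma$,
$$\alpha^{1-j}A_j=\frac{\Gamma(1+j/\alpha)}{\Gamma(2+j/\alpha-j)}.\tag{4}$$

## 4 Preliminary Results

We shall use three known results.

**Theorem** (Hall [7, Theorem 1]) *Let $H=H_n$ be symmetric, with $\mathbb E[H(X_1,X_2)\mid X_1]=0$ and $0<\mathbb EH^2<\infty$. Put $\tilde H(x,y)=\mathbb E[H(X_1,x)H(X_1,y)]$. If*
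$$\frac{\mathbb E\tilde H^2(X_1,X_2)+n^{-1}\mathbb EH^4(X_1,X_2)}{(\mathbb EH^2(X_1,X_2))^2}\to0,$$
*then $\sum_{i<j}H(X_i,X_j)$ is asymptotically normal with mean $0$ and variance $\frac12n^2\mathbb EH^2$.*

**Theorem** (Witsenhausen [17]) *If the pairs $(U_i,U_i')$ are i.i.d., the maximal correlation between $(U_1,\dots,U_n)$ and $(U_1',\dots,U_n')$ equals that between $U_1$ and $U_1'$.*

The third concerns the Laguerre polynomial $L_m$. Its largest zero $x_m$ satisfies $x_m/m\to4$. The Gauss quadrature at its zeros, for the weight $e^{-x}$, has positive coefficients and is exact up to degree $2m-1$ (Szegő [16, §3.4 and §§6.31–6.32]). Hence
$$\int_0^\infty xP(x)e^{-x}dx\le x_m\int_0^\infty P(x)e^{-x}dx\qquad(P\in\mathcal P_{2m-2}),\tag{5}$$
with equality for $P=(L_m(x)/(x-x_m))^2$.

## 5 The Correct Centering

The function $G_\alpha$ is continuous on $[0,\infty)$, smooth near $1$ and $O(y^2)$ at infinity. Also $G_\alpha(1)=G_\alpha'(1)=0$ and $G_\alpha''(1)=1$. Therefore $|R(y)|\le\text{Const}\,|y-1|^3$ for all $y\ge0$. The cumulants of order $j\ge2$ of $\sqrt\lambda(Y_\lambda-1)$ are $\mu_j\lambda^{1-j/2}$, so each moment of this variable is bounded for $\lambda\ge1$. Thus
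$$\|R(Y_\lambda)\|_4\le\text{Const}\,\lambda^{-3/2}\qquad(\lambda\ge1).\tag{6}$$
Write $R_u=R(\hat s_n(u)/s(u))$.

**Lemma 1** *For large $n$ and all $u\in I$,*
$$|\mathbb ER_u-r(nh\,s(u))|\le\text{Const}\,\frac{(h+nh^5)^{1/2}}{(nh)^{3/2}},\qquad \mathbb ER_u^2\le\frac{\text{Const}}{(nh)^3}.$$

**Proof.** Let $\lambda=nh\,s(u)$, and let $\Pi$ be the configuration of those points $|X_i-u|/h$ that lie in $[0,1]$. Since $\varphi$ is even, $\hat s_n(u)/s(u)=\lambda^{-1}\sum_{v\in\Pi}\varphi(v)$. The mean measure of $\Pi$ is $2\lambda g(v)\,dv$, where
$$g(v)=\frac{s(u+hv)+s(u-hv)}{2s(u)}=1+O(h^2).$$
Let $P_1$ be the law of $\Pi$. Let $P_2$ and $P_3$ be the laws of the Poisson processes on $[0,1]$ with intensities $2\lambda g$ and $2\lambda$. Under $P_3$, the variable $\lambda^{-1}\sum\varphi(v)$ has the law of $Y_\lambda$.

Given the number $j$ of points, $P_1$ and $P_2$ coincide. So $dP_1/dP_2$ is a ratio of binomial and Poisson probabilities, and it vanishes for $j>n$. Put $p=\mathbb P(|X_1-u|\le h)=O(h)$ and $f(x)=\ln\frac{1-x/n}{1-p}$. For $j\le n$,
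$$\ln\frac{dP_1}{dP_2}=\sum_{i=0}^{j-1}f(i)+n\ln(1-p)+np\le f(0)=-\ln(1-p),$$
because $f$ decreases, vanishes at $np$, and $\int_0^{np}f=-n\ln(1-p)-np$.

Next, $dP_2/dP_3=e^{-2\lambda\int_0^1(g-1)}\prod_{v\in\Pi}g(v)$. Its second moment under $P_3$ is $\exp(2\lambda\int_0^1(g-1)^2)$. Consequently
$$\mathbb E_{P_3}\Big(\frac{dP_1}{dP_3}-1\Big)^2\le(1-p)^{-2}e^{\text{Const}\,nh^5}-1\le\text{Const}\,(h+nh^5).$$
Both assertions follow from (6) and the Cauchy–Schwarz inequality. ■

**Theorem 1** *Under H1–H3, for $0<\alpha<2$,*
$$T_n-B_n\xrightarrow{\mathcal D}N(0,w^2).$$
*In particular, (1) holds if and only if $B_n\to0$.*

**Proof.** We have
$$T_n-B_n=n\sqrt h\,(Q_n-\mathbb EQ_n)+n\sqrt h\int_Is\,(R_u-\mathbb ER_u)\,du+\Big[n\sqrt h\int_Is\,\mathbb ER_u\,du-B_n\Big]=(I)+(II)+(III).$$
By Lemma 1, $|(III)|\le\text{Const}\,((nh)^{-1/2}+h^{3/2})\to0$.

Consider $(II)$, and let $|u-u'|>2h$. Let $U_i=X_i$ if $|X_i-u|\le h$ and $U_i=-1$ otherwise, and define $U_i'$ in the same way from $u'$. Let $p$ and $p'$ be the probabilities of the two windows. If $f(-1)=g(-1)=0$, then $f(U_1)g(U_1')=0$, so the covariance of these two variables is $-\mathbb Ef(U_1)\,\mathbb Eg(U_1')$. Moreover $(\mathbb Ef(U_1))^2\le p\,\mathbb Ef^2(U_1)$, that is,
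$$(\mathbb Ef(U_1))^2\le\frac p{1-p}\operatorname{Var}f(U_1),$$
and likewise for $g$. The maximal correlation between $U_1$ and $U_1'$ is therefore $O(h)$.

Witsenhausen's theorem and Lemma 1 now give $|\operatorname{Cov}(R_u,R_{u'})|\le\text{Const}\,h(nh)^{-3}$. The pairs with $|u-u'|\le2h$ have measure at most $4h$, and for them the covariance is $O((nh)^{-3})$. Hence
$$\mathbb E(II)^2\le\text{Const}\;n^2h\cdot h(nh)^{-3}\to0 .$$

The term $(I)$ is treated as in [7]. We check the details because $\varphi$ may be unbounded. Put $\langle f,g\rangle=\int_Ifg/s$, $\varphi_h=h^{-1}\varphi(\cdot/h)$, $e_x=\varphi_h(\cdot-x)-\mathbb E\hat s_n$ and $H(x,y)=\langle e_x,e_y\rangle$. The bias $\beta=\mathbb E\hat s_n-s$ is $O(h^2)$ on $I$, and
$$Q_n=\frac12\langle\beta,\beta\rangle+\frac1n\sum_i\langle e_{X_i},\beta\rangle+\frac1{2n^2}\sum_iH(X_i,X_i)+\frac1{n^2}\sum_{i<j}H(X_i,X_j).$$
Uniformly in $x,y$ we have $\langle e_x,\beta\rangle=O(h^2)$ and $H=H^0+O(1)$, where by Cauchy–Schwarz
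$$0\le H^0(x,y)=\langle\varphi_h(\cdot-x),\varphi_h(\cdot-y)\rangle\le\text{Const}\,h^{-1}\mathbf 1_{\{|x-y|\le2h\}}.$$
After multiplication by $n\sqrt h$, the two single sums have variances $O(nh^5)$ and $O(1/(nh))$. The same bound gives $\mathbb EH^4=O(h^{-3})$ and $|\tilde H(x,y)|\le\text{Const}\,(1+h^{-1}\mathbf 1_{\{|x-y|\le4h\}})$, so $\mathbb E\tilde H^2=O(h^{-1})$.

Finally, $hH^0(x,x+hz)\to(\varphi*\varphi)(z)/s(x)$ boundedly for $0<x<1$, whence $h\,\mathbb EH^2\to2w^2$. The ratio in Hall's theorem is $O(h+1/(nh))$, and so $(I)\xrightarrow{\mathcal D}N(0,w^2)$. ■

It remains to study $r$. The next formula separates the roles of the intensity and of the kernel.

**Lemma 2** *For all $\lambda>0$,*
$$r(\lambda)=\frac{\lambda^{1-\alpha}}{\alpha\Gamma(2-\alpha)}\int_0^\infty e^{-\lambda v}v^{-\alpha}\Delta(v)\,dv,\qquad \Delta(v)=1-\alpha bv-\Big(\frac v{\tau(v)}\Big)^\alpha .\tag{7}$$

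**Proof.** Integrating $G_\alpha''(y)=y^{\alpha-2}=\Gamma(2-\alpha)^{-1}\int_0^\infty t^{1-\alpha}e^{-ty}dt$ twice from $y=1$, we get
$$G_\alpha(y)=\frac1{\Gamma(2-\alpha)}\int_0^\infty\big[e^{-ty}-e^{-t}+te^{-t}(y-1)\big]t^{-1-\alpha}dt .$$
The integrand is non-negative, and the formula extends to $y=0$ by monotone convergence. Take expectations, replace $t$ by $\lambda t$, and use Tonelli's theorem:
$$\Gamma(2-\alpha)\,\mathbb EG_\alpha(Y_\lambda)=\lambda^{-\alpha}\int_0^\infty\frac{e^{-\lambda\Psi(t)}-e^{-\lambda t}}{t^{1+\alpha}}dt=\lambda^{1-\alpha}\int_0^\infty\!\!\int_{\Psi(t)}^te^{-\lambda v}dv\,\frac{dt}{t^{1+\alpha}} .$$
Since $\Psi(t)<v<t$ means $v<t<\tau(v)$, the last expression equals
$$\frac{\lambda^{1-\alpha}}{\alpha}\int_0^\infty e^{-\lambda v}\big(v^{-\alpha}-\tau(v)^{-\alpha}\big)dv.$$
The term $-\alpha bv$ in (7) contributes $-b/\lambda=-\frac12\mathbb E(Y_\lambda-1)^2$. ■

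## 6 Kernels of Finite Index

The function $\Delta$ vanishes where $\tau$ coincides with
$$\tau_*(v)=v(1-\alpha bv)^{-1/\alpha}.$$
By Lagrange's formula, the inverse of $\tau_*$ near the origin is
$$\Psi_*(t)=\sum_{j\ge1}\frac{t^j}{j}\binom{j/\alpha}{j-1}(-\alpha b)^{j-1}=\sum_{j\ge1}(-1)^{j-1}b^{j-1}A_j\frac{t^j}{j!}.\tag{8}$$
On the other hand, $\Psi$ is $C^\infty$ on $[0,\infty)$, with Taylor coefficients $(-1)^{j-1}\mu_j/j!$ at $0$. This explains the definition of the index.

**Theorem 2** *Assume H1–H3, let $0<\alpha<2$, and let $\varphi$ have finite index $k$. Put $d=\mu_{k+2}-b^{k+1}A_{k+2}\ne0$. Then*
$$B_n\sim\frac{c_k}{(nh)^k\sqrt h}\int_0^1s(u)^{-k}du,\qquad c_k=\frac{(-1)^k\,d\;\Gamma(k+2-\alpha)}{(k+2)!\;\Gamma(2-\alpha)} .$$
*Hence (1) holds if and only if $h\,n^{2k/(2k+1)}\to\infty$. If $(nh)^k\sqrt h\to q\in(0,\infty)$, then $T_n\xrightarrow{\mathcal D}N(c_kq^{-1}\int_0^1s^{-k},\,w^2)$. If $(nh)^k\sqrt h\to0$, then $|T_n|\to\infty$ in probability.*

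**Proof.** Let $v\to0$ and $t=\tau(v)\sim v$. By (8),
$$v=\Psi(t)=\Psi_*(t)+\frac{(-1)^{k+1}d}{(k+2)!}t^{k+2}+O(t^{k+3}).$$
Applying $\tau_*$, whose derivative at $0$ is $1$, we find $\tau(v)-\tau_*(v)\sim(-1)^kd\,v^{k+2}/(k+2)!$. Therefore
$$\Delta(v)=\Big(\frac v{\tau_*(v)}\Big)^\alpha-\Big(\frac v{\tau(v)}\Big)^\alpha\sim\frac{\alpha(-1)^kd}{(k+2)!}\,v^{k+1}.$$
Since also $|\Delta(v)|\le1+\alpha bv$, the quotient $\Delta(v)/v^{k+1}$ is bounded on $(0,\infty)$. Substituting $v=z/\lambda$ in (7) and using dominated convergence gives $r(\lambda)\sim c_k\lambda^{-k-1}$. As $nh\,s(u)\to\infty$ uniformly in $u$, the formula for $B_n$ follows. Theorem 1 gives the rest. ■

**Remark 1.** For $\alpha=1$, an index larger than $1$ requires $\mu_3=\frac32\mu_2^2$. If $\varphi$ is log-concave, so is $(p,y)\mapsto\varphi(y/p)^p$. By Prékopa's theorem [14] its marginal $p\mapsto p\int\varphi^p$ is log-concave, which gives $\mu_3\le\frac43\mu_2^2$. So for the rectangular, triangular, Epanechnikov and biweight kernels the exact condition is $nh^{3/2}\to\infty$.

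**Remark 2.** Still for $\alpha=1$, take $\varphi=1+1/\sqrt3$ for $|x|\le(2-\sqrt3)/4$ and $\varphi=1-1/\sqrt3$ on the rest of $[-1,1]$. Then $(\mu_2,\mu_3,\mu_4,\mu_5)=(\frac23,\frac23,\frac89,\frac43)$. The index is $3$ and the threshold is $n^{-6/7}$. In general, index $k$ forces $\|\varphi\|_\infty\ge\mu_{k+1}/\mu_k=\frac12(k+1)\|\varphi\|_2^2$.

Deciding which indices occur is a truncated moment problem, which we treat by the usual convexity argument.

**Lemma 3** *Let $k\ge1$.*

*a) If some kernel has index at least $k$, then $\mathcal L\ge0$ on $\mathcal P_k$.*

*b) If $\mathcal L>0$ on $\mathcal P_k$, then some $C^\infty$ kernel has index exactly $k$.*

**Proof.** Part a) follows from (3). For b), let $\mathcal L_z$ agree with $\mathcal L$ up to degree $k$, and set $\mathcal L_z(x^{k+1})=z$.

We claim that $\mathcal L_z>0$ on $\mathcal P_{k+1}$ for all large $z$. Otherwise, along a sequence $z\to\infty$ there are $P_z\in\mathcal P_{k+1}$, with coefficient vectors of norm one, such that $\mathcal L_z(P_z)\le0$. The coefficient of $x^{k+1}$ in $P_z$ is non-negative, so it must tend to $0$. A limit point $P$ then belongs to $\mathcal P_k$ and satisfies $\mathcal L(P)\le0$, a contradiction. Fix a large $z\ne A_{k+2}$.

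Let $\mathcal C$ be the set of vectors $(\int g,\dots,\int g^{k+2})$, where $g\ge0$ is $C^\infty$ with compact support. Rescaling the variable, and adding functions with disjoint supports, shows that $\mathcal C$ is a convex cone. Its closure contains $(x,\dots,x^{k+2})$ for every $x>0$.

Suppose that $(A_1,\dots,A_{k+1},z)\notin\mathcal C$. Then some non-zero linear form is non-negative on $\mathcal C$ and non-positive at this point. Its coefficients define a $P\in\mathcal P_{k+1}$ with $\mathcal L_z(P)\le0$, which is impossible.

Take then $g$ with these integrals, translated so that its support lies in $(0,\infty)$. For large $b$, the function $\varphi(x)=b\,g(2b|x|)$ is a $C^\infty$ kernel with $\mu_j=b^{j-1}\int g^j$. Thus $\mu_2=2b$ and the index is $k$. ■

## 7 Kullback Deviation and the Case $\alpha\le1$

For $\alpha=1$ let $Z$ be a standard exponential variable. For $0<\alpha<1$ let
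$$Z=(U/S)^{(1-\alpha)/\alpha},$$
where $U$ is uniform on $(0,1)$ and $S$ is an independent positive stable variable with $\mathbb Ee^{-tS}=\exp(-t^{1-\alpha})$. In both cases $Z$ has a positive density on $(0,\infty)$. Define $\varphi_\alpha$ by
$$\mathbb P\big(Z>2\varphi_\alpha(x)\big)=|x|\quad(0<|x|<1),\qquad \varphi_\alpha=0\ \text{ elsewhere}.$$
For $\alpha=1$ this gives $\frac12\ln(1/|x|)$.

**Theorem 3** *Assume H1–H3 and let $0<\alpha\le1$.*

*a) A kernel has infinite index if and only if it is equimeasurable with $a^{-1}\varphi_\alpha(\cdot/a)$ for some $a\in(0,1]$. In particular, bounded kernels have finite index.*

*b) For a kernel of infinite index, with $a$ as in a),*
$$B_n\sim-\frac{(2a)^{-1-\alpha}}{\alpha\Gamma(2-\alpha)}\;\frac1{(nh)^\alpha\sqrt h}\int_Is(u)^{-\alpha}e^{-2a\,nh\,s(u)}du .$$

*c) For every $k\ge1$ there is a $C^\infty$ kernel of index $k$.*

**Proof.** a) For $\alpha<1$ we have the classical formula $\mathbb ES^{-q}=\Gamma(1+q/(1-\alpha))/\Gamma(1+q)$, and $\mathbb EU^q=1/(1+q)$. Taking $q=j/\alpha-j$ and using (4) gives $\mathbb EZ^j=\alpha^{1-j}A_j$. This also holds for $\alpha=1$. Hence
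$$\int\varphi_\alpha^j=2^{1-j}\,\mathbb EZ^j=(2\alpha)^{1-j}A_j .$$
So $\varphi_\alpha$ is a kernel of infinite index, with $b=1/(2\alpha)$. Dilation and rearrangement preserve the index.

Conversely, let $\varphi$ have infinite index. Then $\mathbb EV^j=A_{j+1}\le(j+1)^j$, so $V$ has an exponential moment and its law is determined by its moments. This law and $b$ determine
$$|\{\varphi>y\}|=\mathbb E\big[(bV)^{-1}\mathbf 1_{\{bV>y\}}\big].$$
For $a=1/(2\alpha b)$, the function $a^{-1}\varphi_\alpha(\cdot/a)$ has the same $\mu_j$ as $\varphi$, so the two are equimeasurable. In particular $\ell=2a=1/(\alpha b)$, and therefore $a\le1$.

b) The exponential moment shows that $\Psi$ is the sum of its Taylor series near $0$. By (8), $\tau=\tau_*$ near $0$. Both functions are real analytic on $(0,\ell)$, so they agree on that interval. Thus $\Delta(v)=0$ for $v<\ell$, while $\Delta(v)=1-v/\ell$ for $v\ge\ell$. By (7),
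$$r(\lambda)=-\frac{\lambda^{1-\alpha}}{\alpha\Gamma(2-\alpha)}\int_\ell^\infty e^{-\lambda v}v^{-\alpha}\Big(\frac v\ell-1\Big)dv\sim-\frac{e^{-\ell\lambda}}{\alpha\Gamma(2-\alpha)(\ell\lambda)^{1+\alpha}}.\tag{9}$$
Substituting in the definition of $B_n$ gives b).

c) For $\varphi_\alpha$ the variable $V$ is unbounded, so $\mathcal L(P)=\mathbb EP(V)>0$ on every $\mathcal P_k$. Lemma 3 b) applies. ■

**Corollary 1** *Assume H2 and H3 and let $0<\alpha\le1$. The following are equivalent:*

*i) (1) holds for at least one kernel;*

*ii) (1) holds for $\varphi_\alpha$;*

*iii) condition (2) holds.*

*For $h=c\ln n/n$ they hold if and only if $4c\min s\ge1$. For the uniform density they hold if and only if*
$$4nh-\ln n+(2\alpha+1)\ln\ln n\to+\infty .$$

**Proof.** Theorems 1 and 3 b) show that ii) and iii) are equivalent, and ii) implies i). Assume i). If the kernel has finite index $k$, then $(nh)^{-k}=o(\sqrt h)$ by Theorem 2. This gives (2), because $e^{-2nh\min s}=o((nh)^{-k})$. If the index is infinite, (2) follows from Theorem 3 b), because $a\le1$.

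For $h=c\ln n/n$, the integral in (2) is at most $n^{-2c\min s}$ and equals $n^{-2c\min s+o(1)}$. The quantity $(nh)^\alpha\sqrt h$ has order $n^{-1/2}(\ln n)^{\alpha+1/2}$. This gives the first criterion.

For $s\equiv1$, (2) says that $F_n(nh)\to+\infty$, where $F_n(\lambda)=4\lambda+(2\alpha+1)\ln\lambda-\ln n$. We have $4\le F_n'\le7$ on $[1,\infty)$, and $F_n$ stays bounded at $\lambda=\frac14(\ln n-(2\alpha+1)\ln\ln n)$. This gives the second. ■

**Remark 3.** The largest spacing of a uniform sample is equivalent to $\ln n/n$ in probability. So for $h=c\ln n/n$ with $\frac14\le c<\frac12$, the convergence (1) holds for $\varphi_1$ although, with probability tending to one, $\hat s_n$ vanishes on subintervals of $I$. A uniform expansion of the logarithm, as in [3], cannot reach this range.

**Remark 4.** For $\alpha\le1$, the quantities $\alpha^{1-j}A_j/j!$ are the Fuss–Catalan numbers of parameter $1/\alpha$, which are known to form a moment sequence (Młotkowski [12]). For the kernel $\varphi_1$, the size-biased version of $4\lambda Y_\lambda$ is a non-central $\chi^2$ variable with four degrees of freedom. For $\alpha=1$, the equality in (9) is then equivalent to the known formula for its expected logarithm (Lapidoth & Moser [9]).

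## 8 The Case $\alpha>1$

Let $k^*(\alpha)$ be the supremum of the indices of all kernels.

**Theorem 4** *Let $1<\alpha<2$.*

*a) $k^*(\alpha)\le\lceil2/(\alpha-1)\rceil$, and $k^*(\alpha)=1$ for $\alpha>5/3$. Under H2 and H3, (1) holds for at least one kernel if and only if $(nh)^{k^*(\alpha)}\sqrt h\to\infty$.*

*b) $(\alpha-1)k^*(\alpha)\to1$ as $\alpha\downarrow1$. The same limit is obtained if only $C^\infty$ kernels are allowed.*

**Proof of a).** Let $j=\lceil2/(\alpha-1)\rceil+2$. The last factor of $A_j$ is $2-(j-2)(\alpha-1)\le0$. The others are at least $3-(j-3)(\alpha-1)>0$. Hence $A_j\le0<\mu_j$, and every index is at most $j-2$.

By Cauchy–Schwarz, $\mu_3\ge\mu_2^2=4b^2$, whereas $A_3=3(3-\alpha)<4$ for $\alpha>5/3$. The last assertion follows from Theorem 2. ■

For b) we represent $\mathcal L$ by a signed weight whose first change of sign is near $2/(\alpha-1)$, and we find the degree at which polynomials detect it. Put
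$$\varepsilon=\alpha-1\le\tfrac14,\qquad M=1/\varepsilon,\qquad c_\varepsilon=(2^{-\varepsilon}\cos\pi\varepsilon)^{1/\alpha}.$$
All limits below are taken as $\varepsilon\to0$. Note that $c_\varepsilon<1$ and $c_\varepsilon\to1$.

Let $\mathcal H$ be the contour that runs from $-\infty$ to $-1$ along the lower side of the negative axis, goes around the unit circle, and returns along the upper side. Hankel's formula is $\frac1{2\pi i}\int_{\mathcal H}e^\sigma\sigma^{-z}d\sigma=1/\Gamma(z)$. Define the real functions
$$W(t)=\frac1{2\pi i}\int_{\mathcal H}e^{\sigma-t\sigma^{-\varepsilon}}\sigma^{-2-\varepsilon}d\sigma,\qquad \omega(x)=x^\alpha W(x^\alpha).$$
Here $W$ is one of Wright's generalized Bessel functions, see [10, Appendix F].

**Lemma 4** *There is an absolute constant $C$ such that*
$$|\omega(x)|\le Cx^\alpha e^{-c_\varepsilon x}\qquad(x\ge0).\tag{10}$$
*For every polynomial $P$,*
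$$\mathcal L(P)=\alpha\int_0^\infty P(\alpha x)\,\omega(x)\,dx.\tag{11}$$
*Uniformly for $0\le x\le3M$,*
$$\omega(x)=x^\alpha e^{-x+o(M)}\Big(\frac1{\Gamma(2-x/M)}+o(1)\Big).\tag{12}$$

**Proof.** On $\mathcal H$ we have $|\sigma|\ge1$, $|e^\sigma|\le e^{2-|\sigma|}$ and $\operatorname{Re}\sigma^{-\varepsilon}\ge|\sigma|^{-\varepsilon}\cos\pi\varepsilon$. A sum of two non-negative numbers dominates any weighted geometric mean of them, so
$$\tfrac12|\sigma|+x^\alpha|\sigma|^{-\varepsilon}\cos\pi\varepsilon\ge\big(\tfrac12|\sigma|\big)^{\varepsilon/\alpha}\big(x^\alpha|\sigma|^{-\varepsilon}\cos\pi\varepsilon\big)^{1/\alpha}=c_\varepsilon x .$$
The remaining factor $e^{-|\sigma|/2}$ is integrable on $\mathcal H$. This proves (10).

The same bounds justify Fubini's theorem in
$$\int_0^\infty t^{j/\alpha}W(t)\,dt=\frac{\Gamma(1+j/\alpha)}{2\pi i}\int_{\mathcal H}e^\sigma\sigma^{-2+\varepsilon j/\alpha}d\sigma=\frac{\Gamma(1+j/\alpha)}{\Gamma(2+j/\alpha-j)}=\alpha^{1-j}A_j .$$
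The substitution $t=x^\alpha$ gives (11) for $P=x^{j-1}$, and hence for all $P$.

For $t=My$ with $0\le y\le4$,
$$e^tW(t)=\frac1{2\pi i}\int_{\mathcal H}\exp\Big(\sigma+y\,\frac{1-\sigma^{-\varepsilon}}{\varepsilon}\Big)\sigma^{-2-\varepsilon}d\sigma .$$
The quotient $(1-\sigma^{-\varepsilon})/\varepsilon$ tends to $\log\sigma$. Its modulus is at most $|\log\sigma|$, since $\operatorname{Re}\log\sigma\ge0$. By dominated convergence, $e^tW(t)\to1/\Gamma(2-y)$ uniformly in $y$. Since $x^\alpha-x=o(M)$ uniformly on $[0,3M]$, we obtain (12). ■

The next lemma is a restricted range inequality of the type studied by Mhaskar & Saff [11].

**Lemma 5** *Let $\rho>2\kappa>0$. There is $\delta>0$ such that, for all small $\varepsilon$ and all $P\in\mathcal P_{\lfloor\kappa M\rfloor}$,*
$$\int_{\rho M}^\infty x^2Pe^{-c_\varepsilon x}dx\le e^{-\delta M}\int_0^{\rho M}x^2Pe^{-x}dx .$$

**Proof.** Choose $\eta>0$ and $\rho'$ with $2(\kappa+\eta)<\rho'<\rho$. Let $j=\lfloor\eta M\rfloor$ and $m=\lceil(\kappa+\eta)M/2\rceil+2$. For small $\varepsilon$ we have $x_m/c_\varepsilon\le\rho'M$. Rescaling (5) and applying it $j$ times, we get
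$$(\rho M)^j\int_{\rho M}^\infty x^2Pe^{-c_\varepsilon x}dx\le\int_0^\infty x^{j+2}Pe^{-c_\varepsilon x}dx\le(\rho'M)^j\int_0^\infty x^2Pe^{-c_\varepsilon x}dx .$$
As soon as $(\rho'/\rho)^j\le\frac12$, the integral over $[\rho M,\infty)$ is therefore at most
$$2(\rho'/\rho)^j\int_0^{\rho M}x^2Pe^{-c_\varepsilon x}dx\le2(\rho'/\rho)^je^{(1-c_\varepsilon)\rho M}\int_0^{\rho M}x^2Pe^{-x}dx .$$
The lemma follows because $c_\varepsilon\to1$. ■

**Proof of Theorem 4 b).** The set $\mathcal P_k$ is invariant under $x\mapsto\alpha x$. By (11) and Lemma 3, it is enough to study the sign of $\int_0^\infty P\omega$ on $\mathcal P_k$.

*Lower bound.* Fix $0<\kappa<1$ and $\rho\in(2\kappa,2)$. The function $1/\Gamma(2-y)$ has a positive minimum on $[0,\rho]$, and $x^\alpha\ge x^2/(2M)$ on $[0,2M]$. So (12) gives
$$\omega(x)\ge e^{-o(M)}x^2e^{-x}\qquad(0\le x\le\rho M).$$
By (10) and Lemma 5, for all small $\varepsilon$ and every $P\in\mathcal P_{\lfloor\kappa M\rfloor}$,
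$$\int_0^\infty P\omega\,dx\ge\big(e^{-o(M)}-Ce^{-\delta M}\big)\int_0^{\rho M}x^2Pe^{-x}dx>0 .$$
By Lemma 3 b), there is a $C^\infty$ kernel of index $\lfloor\kappa M\rfloor$.

*Upper bound.* Fix $1<\kappa<3/2$ and choose
$$2<\rho_0<2\kappa'<2\kappa<\rho<3 .$$
Put $m=\lfloor\kappa'M/2\rfloor$ and $j=\lfloor(\kappa-\kappa')M\rfloor$. Let $P_0$ be the multiple of $(L_m(x)/(x-x_m))^2$ for which $P_0e^{-x}$ is a probability density on $[0,\infty)$. By the equality case of (5), its mean is $x_m\sim2\kappa'M$. Take $P=x^jP_0\in\mathcal P_{\lfloor\kappa M\rfloor}$. Jensen's inequality gives
$$J=\int_0^\infty x^2Pe^{-x}dx\ge x_m^{\,j+2}.$$

We estimate the integrals of $x^2Pe^{-x}$ and of $P|\omega|$ outside $[\rho_0M,\rho M]$. Over $[0,\rho_0M]$, by (10), both are at most $e^{o(M)}(\rho_0M)^{j+2}$. This is exponentially small compared with $J$, since $\rho_0<2\kappa'$. Over $[\rho M,\infty)$, both are $O(e^{-\delta M}J)$ by (10) and Lemma 5. So for some $\delta'>0$ and all small $\varepsilon$, both integrals over the complement of $[\rho_0M,\rho M]$ are at most $e^{-\delta'M}J$.

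On $[\rho_0,\rho]\subset(2,3)$ the function $1/\Gamma(2-y)$ is negative and bounded away from $0$. Hence (12) gives $\omega(x)\le-e^{-o(M)}x^2e^{-x}$ on $[\rho_0M,\rho M]$. For small $\varepsilon$ we conclude that
$$\int_0^\infty P\omega\,dx\le\Big(e^{-\delta'M}-\tfrac12e^{-o(M)}\Big)J<0 .$$
By Lemma 3 a), $k^*(\alpha)<\kappa M$. Letting $\kappa\to1$ in both bounds completes the proof. ■
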